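\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}

\title{Convexity of the risk in multiple importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture importance sampling with control variates is tuned through its mixture probabilities and regression coefficients. He and Owen (2014) proved that the variance is jointly convex in these two vectors. We extend their theorem from squared error to the finite sample risk under an arbitrary convex loss, assuming only that the integral exists. The risk is jointly convex in every problem if and only if the fourth derivative of the loss is the Laplace transform of a nonnegative measure. For every convex loss, we give explicit convex criteria that determine the risk to within a factor of $16$ in the scale of the error. That factor is free of the loss, the sample size and the number of proposals, and it cannot be brought below $2$. Under a doubling condition, a bounded number of convex programs attains any prescribed accuracy. We also give convex criteria for stratified sampling with general weight functions.
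\end{abstract}

\section{Introduction}

Importance sampling is most needed when a few rare or extreme values account for much of an integral. Since one good proposal is hard to find, it is usual to combine several, $q_1,\dots,q_J$, in proportions $\alpha_1,\dots,\alpha_J$ (Veach and Guibas, 1995). The proposals also supply control variates, with a coefficient vector $\beta$ (Owen and Zhou, 2000). The main result of He and Owen (2014), their Theorem 4, is that the variance is a convex function of the pair $(\alpha,\beta)$. It can then be minimized even for large $J$.

In just these problems the variance may describe the error poorly. It can be infinite for every mixture. When finite, it can be dominated by values that a sample of size $n$ will almost never contain. We may also care more about large errors, or about underestimates, than squared error does. The quantity to minimize is then the risk $\E\phi(\hat\mu-\mu)$ for some other convex loss $\phi$, at the sample size actually used.

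The variance of an average is an integral over one observation, and its convexity can be read from the integrand. A general risk is an integral over $n$ observations and need not be convex. In this paper we find all the losses for which joint convexity holds. We then show that every convex loss retains enough of it for optimization, with constants that do not grow with $J$ or $n$. The later convexity results that we know of all concern second moments, or losses evaluated under a limiting Gaussian law.

Section~\ref{sec:setup} introduces the estimator and its risk. Our main theorems are in Section~\ref{sec:main}, which treats exact convexity, then arbitrary losses, and then stratified estimators. Section~\ref{sec:choose} applies them to the choice of $\alpha$ and $\beta$, and shows how to remove the constant factor. Two analytic examples appear in Section~\ref{sec:examples}. Section~\ref{sec:disc} compares the results with earlier work. Proofs are collected in Section~\ref{sec:proofs}.

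\section{Importance sampling, control variates and risk}\label{sec:setup}

We want $\mu=\int f(\bx)p(\bx)\,d\bx$. A \emph{problem} consists of a density $p$, an integrand $f$ with $\int|f|p<\infty$, and densities $q_1,\dots,q_J$ whose sum is positive exactly where $p$ is. Integrals in $\bx$ are over $\{p>0\}$. Let $S^0$ be the set of strictly positive probability vectors in $\R^J$, and put $q_\alpha=\sum_j\alpha_jq_j$. For $\theta=(\alpha,\beta)$ in $\Theta=S^0\times\R^J$, the estimator of He and Owen is
$$
\hat\mu_{\alpha,\beta}=\frac1n\sum_{i=1}^n
\frac{f(\bx_i)p(\bx_i)-\sum_j\beta_j(q_j(\bx_i)-p(\bx_i))}{q_\alpha(\bx_i)},
$$
with independent $\bx_i\sim q_\alpha$. Its error $W_\theta=\hat\mu_{\alpha,\beta}-\mu$ is a sum of $n$ independent copies of the mean zero variable
$$
Y_\theta=\frac{g_\theta(\bx)}{q_\alpha(\bx)},\quad\text{where}\quad
g_\theta=\frac1n\Bigl(fp-\sum_j\beta_j(q_j-p)-\mu q_\alpha\Bigr)
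$$
and $\bx\sim q_\alpha$.

\begin{definition}
A \emph{loss} is a convex function $\phi:\R\to[0,\infty)$ with $\phi(0)=0$ that is not identically zero. Its \emph{risk} is $R(\theta)=\E\phi(W_\theta)\in[0,\infty]$. For $C>0$ we write $R_C(\theta)=\E\phi(W_\theta/C)$.
\end{definition}

A loss need not be smooth or symmetric. Put $\Phi(t)=\phi(t)+\phi(-t)$ and $t_\theta=\E|W_\theta|/2$. The positive and negative parts of $W_\theta$ both have mean $t_\theta$, so Jensen's inequality gives
\begin{equation}\label{eq:Phi}
\Phi(t_\theta)\le R(\theta).
\end{equation}

The argument of He and Owen applies to any convex function of a single observation. We record that fact here, writing $P^{*n}$ for the $n$-fold convolution of a law $P$.

\begin{lemma}\label{lem:one}
For convex $\psi:\R\to[0,\infty)$, the function $\E\psi(Y_\theta)$ is convex on $\Theta$. If $\theta=\sum_k\lambda_k\theta_k$ is a convex combination and $P_k$ is the law of $Y_{\theta_k}$, then
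$$
\E\psi(W_\theta)\le\int\psi\,d\Bigl(\sum_k\lambda_kP_k\Bigr)^{*n}.
$$
\end{lemma}
\begin{proof}
Given in Section~\ref{pf:one}.
\end{proof}

\section{Risk bounds and convexity}\label{sec:main}

We first ask when the risk itself is convex. Then we bound an arbitrary risk from both sides by convex criteria. Last we let the number of points from each proposal be deterministic.

\subsection{Exact convexity}

\begin{theorem}\label{thm:exact}
Fix $n\ge2$ and a loss $\phi$. The risk is jointly convex in $(\alpha,\beta)$ for every problem if and only if $\phi$ is smooth and
\begin{equation}\label{eq:laplace}
\phi^{(4)}(x)=\int_{\R}e^{sx}\,\rho(ds)\quad\text{for all }x\in\R,
\end{equation}
for some nonnegative measure $\rho$. If this condition fails, then convexity fails in a problem with $J=5$, $q_1=p$ and bounded $f$.
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:exact}.
\end{proof}

The theorem of He and Owen is the case $\rho=0$. Other losses satisfying~\eqref{eq:laplace} are $x^4$, $\cosh x-1$, the asymmetric loss $e^x-1-x$, and the loss $e^{x^2}-1$ that defines the sub-Gaussian norm. So are their rescalings and sums.

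Condition~\eqref{eq:laplace} makes $\phi$ analytic, with $\phi^{(4)}$ either positive everywhere or identically zero. Among the powers $|x|^\gamma$, joint convexity therefore holds for $\gamma=2$ and $\gamma=4$ and for no others.

\subsection{Arbitrary losses}

Let $x_+=\max(x,0)$ and $c\vee t=\max(c,t)$. Every loss can be written
\begin{equation}\label{eq:rep}
\phi(x)=\int(x-c)_+\,\xi_+(dc)+\int(-x-c)_+\,\xi_-(dc)
\end{equation}
for nonnegative measures $\xi_\pm$ on $[0,\infty)$. We approximate the risk one threshold $c$ at a time. For $s>0$, let
$$
\kappa(s)=\frac{e^{-10s}}s\quad\text{and}\quad
\psi_s(y)=\begin{cases}e^{sy},&y\le4,\\ e^{4s}(1+s(y-4)),&y>4.\end{cases}
$$
For $c>0$ and a mean zero variable $Y$, define
\begin{equation}\label{eq:Psi}
\Psi_c(Y)=n\,\E(Y-4c)_++nc\,\sup_{s>0}\kappa(s)\bigl(\E\psi_s(Y/c)-e^{2s/n}\bigr)_+.
\end{equation}
The first term accounts for one large observation, and the second for an accumulation of smaller ones. Our criterion has a scalar parameter $t>0$:
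$$
B(\theta,t)=\frac34\Phi(t)+\frac1{16}\sum_\pm\int\Psi_{c\vee t}(\pm Y_\theta)\,\xi_\pm(dc).
$$
Each expectation in $B$ involves only one observation.

\begin{theorem}\label{thm:all}
For every problem, loss, $n\ge1$ and $t>0$, the criterion $B(\theta,t)$ is jointly convex in $\theta=(\alpha,\beta)$, and
\begin{align}
R_{16}(\theta)&\le B(\theta,t),\label{eq:upper}\\
B(\theta,t)&\le\tfrac34\Phi(t)+\tfrac14R(\theta)\quad\text{if }t\ge t_\theta.\label{eq:lower}
\end{align}
In particular,
$$
R_{16}(\theta)\le\inf_{t>0}B(\theta,t)\le R(\theta).
$$
When each $n\alpha_j$ is an integer, \eqref{eq:upper} also holds for the stratified estimator that takes exactly $n\alpha_j$ points from $q_j$.
\end{theorem}

\begin{corollary}\label{cor:sets}
For $r>0$, let $t>0$ solve $\Phi(t)=r$, and put $K_r=\{\theta\mid B(\theta,t)\le r\}$. Then $K_r$ is convex and
$$
\{R\le r\}\subseteq K_r\subseteq\{R_{16}\le r\}.
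$$
Hence, for a convex combination of any finite number of points,
\begin{equation}\label{eq:max}
R_{16}\Bigl(\sum_k\lambda_k\theta_k\Bigr)\le\max_kR(\theta_k).
\end{equation}
\end{corollary}
\begin{proof}
Both results are proved in Section~\ref{pf:all}.
\end{proof}

For losses that are convex in the squared error, such as $|x|^\gamma$ with $\gamma\ge2$, the maximum can be replaced by the average.

\begin{theorem}\label{thm:jensen}
Suppose that $\phi$ is an even loss and $\phi(\sqrt x)$ is convex on $[0,\infty)$. Then for every problem, $n\ge1$ and finite convex combination,
\begin{equation}\label{eq:jensen}
R_{16}\Bigl(\sum_k\lambda_k\theta_k\Bigr)\le\sum_k\lambda_kR(\theta_k).
\end{equation}
That is, the convex envelope of $R$ lies between $R_{16}$ and $R$.
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:jensen}.
\end{proof}

Some rescaling is unavoidable in these results, and so is some restriction on the loss in Theorem~\ref{thm:jensen}.

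\begin{proposition}\label{prop:sharp}
No constant below $2$ can replace $16$ in~\eqref{eq:max} or~\eqref{eq:jensen}. For $\phi(x)=|x|^\gamma$ with $1\le\gamma<2$, no constant makes~\eqref{eq:jensen} valid for all problems and all $n$.
\end{proposition}
\begin{proof}
Given in Section~\ref{pf:sharp}.
\end{proof}

The same method handles the expected shortfall $\mathrm{ES}=\min_{c\ge0}\{c+\E(|W_\theta|-c)_+/\delta\}$ of Rockafellar and Uryasev (2000), where $0<\delta<1$. This quantity bounds the error with probability at least $1-\delta$. Lemma~\ref{lem:sandwich} below yields
$$
\mathrm{ES}\le\inf_{c>0}\Bigl\{12c+\frac{\Psi_c(Y_\theta)+\Psi_c(-Y_\theta)}\delta\Bigr\}\le16\,\mathrm{ES}.
$$
For the second inequality let $c\downarrow\mathrm{ES}$, and note that any $c\ge\mathrm{ES}$ has $c\ge t_\theta$ and $\E(|W_\theta|-c)_+\le\delta\,\mathrm{ES}$.

\subsection{Multiple importance sampling}

Under stratification, even the variance of $\hat\mu_{\alpha,\beta}$ can be far from convex, as Section~\ref{sec:strat} shows. We recover two-sided bounds by treating the weight functions as parameters. Let
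$$
\check\mu_\zeta=\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}u_j(\bx_{ij}),\qquad
\zeta=(n_1,\dots,n_J,u_1,\dots,u_J),
$$
where the $\bx_{ij}\sim q_j$ are independent, $u_j\in L^1(q_j)$ and $\sum_j\int u_jq_j=\mu$. The estimators of Veach and Guibas have $u_j=\omega_jfp/q_j$ for weights $\omega_j$ summing to one. The stratified $\hat\mu_{\alpha,\beta}$ has $u_j=\alpha_j(fp-\sum_k\beta_k(q_k-p))/q_\alpha$. Both lie in the affine family where $\sum_ju_jq_j-fp$ is in the span of the $q_k-p$.

For $y\in L^1(q_j)$, let
$$
\Lambda_{j,s}(y)=\inf_{v}\Bigl\{\log\int e^{s(y-v)}q_j+\Bigl(s+\frac1{\kappa(s)}\Bigr)\int vq_j\Bigr\},
$$
the infimum being over nonnegative $v\in L^1(q_j)$. With $\bar u_j=u_j-\int u_jq_j$, put
\begin{align*}
\check\Psi^\pm_c(\zeta)&=2c\,\sup_{s>0}\kappa(s)\Bigl(\sum_jn_j\Lambda_{j,s}\Bigl(\frac{\pm\bar u_j}{cn_j}\Bigr)-2s\Bigr)_+,\quad\text{and}\\
\check B(\zeta,t)&=\frac7{15}\Phi(t)+\frac1{30}\sum_\pm\int\check\Psi^\pm_{c\vee t}(\zeta)\,\xi_\pm(dc).
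\end{align*}

\begin{theorem}\label{thm:mis}
For every loss and $t>0$, the criterion $\check B(\zeta,t)$ is jointly convex in the real numbers $n_j>0$ and the functions $u_j$, and it is nonincreasing in each $n_j$. For positive integers $n_j$,
$$
\E\phi\Bigl(\frac{\check\mu_\zeta-\mu}{30}\Bigr)\le\inf_{t>0}\check B(\zeta,t)\le\E\phi(\check\mu_\zeta-\mu).
$$
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:mis}.
\end{proof}

We may thus optimize over real $n_j$ and round up, at a cost of at most $J$ extra observations.

\section{Choosing $\alpha$ and $\beta$}\label{sec:choose}

Corollary~\ref{cor:sets} turns a target risk $r$ into a convex feasibility problem. If $K_r$ is empty, then no parameter attains the target. Otherwise every point of $K_r$ has $R_{16}\le r$. For example, bisection on $r$ gives a parameter whose $L^\gamma$ error is at most $16$ times the best possible, up to the bisection tolerance, for any $1\le\gamma<\infty$. Convex side conditions, such as $\beta=0$ or lower bounds on the $\alpha_j$, may be added.

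\subsection{Removing the constant factor}

By Proposition~\ref{prop:sharp}, one convex set cannot always approximate $\{R\le r\}$ closely. A grid would do so, with a number of cells exponential in $J$. For a large class of losses, including all powers, the number of convex pieces need not depend on $J$ at all.

\begin{theorem}\label{thm:eps}
Suppose that the loss satisfies $\phi(2x)\le D(1+\phi(x))$ for some $D$ and all $x$. Given $r,\epsilon>0$, there is $N=N(\phi,r,\epsilon)<\infty$ with the following property. For every problem and $n\ge1$, there are convex sets $K^1,\dots,K^N\subseteq\Theta$, possibly empty, with
$$
\{R\le r\}\subseteq K^1\cup\dots\cup K^N\subseteq\{R\le r+\epsilon\}.
$$
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:eps}.
\end{proof}

The pieces are cut from $K_r$ by finitely many constraints $n\E G_\ell(Y_\theta)\le a_\ell$. The convex functions $G_\ell$ and the $N$ candidate vectors $a$ do not depend on the problem. Suppose that we solve the feasibility problem for each candidate. If risk $r$ is attainable, then one of the solutions has risk at most $r+\epsilon$.

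\subsection{Pilot samples}

Given $\bx_1,\dots,\bx_m\sim q_{\alpha'}$, we can estimate $\E\psi(Y_\theta)$ by
$$
\frac1m\sum_{i=1}^m\frac{q_\alpha(\bx_i)}{q_{\alpha'}(\bx_i)}\,\psi\Bigl(\frac{g_\theta(\bx_i)}{q_\alpha(\bx_i)}\Bigr),
$$
with a pilot estimate in place of $\mu$ in $g_\theta$. This expression is convex in $\theta$, and hence so is the sample version of $B$. Like the theorem they extend, our results concern the population criteria, with $\theta$ fixed before the final sample. We do not analyze the pilot error.

\section{Examples}\label{sec:examples}

The first example shows that the variance cannot take the place of $B$ for any constant. The second shows why stratification needed different parameters.

\subsection{A rare spike}

Let $q_1$ and $q_2$ have disjoint supports, with $p=(q_1+q_2)/2$ and $fp=f_1q_1+f_2q_2$. Under $q_1$, let $f_1$ be a random sign. Under $q_2$, let $f_2$ be $\pm\eta^{-3/4}$ with probability $\eta/2$ each, and zero otherwise. The variance is minimized by $\beta=0$ and $\alpha_1=1/(1+\eta^{-1/4})$.

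Fix $n$ and let $\eta\to0$. The points from $q_2$ change the mean absolute error by at most $\eta^{1/4}$. Samples with exactly one point from $q_1$ then show that the variance-optimal choice has
$$
\E|W_\theta|\ge(1-\alpha_1)^{n-1}-\eta^{1/4}\to1.
$$
Equal weights give at most $\sqrt{2/n}+\eta^{1/4}$. Minimizing the variance loses the unbounded factor $\sqrt{n/2}$.

\subsection{A stratified mixture}\label{sec:strat}

Let $f=1$, $\beta=0$ and $q_1=p$, and let $q_2$ be $p$ conditioned on an event of probability $\eta$. The ratio $p/q_\alpha$ is constant under $q_2$ and takes two values under $q_1$. Under stratification,
$$
n\operatorname{Var}(\hat\mu_{\alpha,0})=\frac{\eta(1-\eta)\alpha_2^2}{\alpha_1(\eta\alpha_1+\alpha_2)^2}.
$$
At $\alpha_2=\eta^2$, $\eta$ and $1/2$, this is asymptotic to $\eta^3$, $\eta/4$ and $2\eta$ as $\eta\to0$. Convexity up to a constant factor would force the middle value to be $O(\eta^2)$.

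\section{Discussion}\label{sec:disc}

We have found the losses to which the joint convexity theorem extends exactly, and have extended it to all other convex losses in an approximate form. The best constant in~\eqref{eq:max} lies between $2$ and $16$, and we leave its value open. The number $N$ in Theorem~\ref{thm:eps} comes from a compactness argument and may be very large.

Most work on tuning these estimators uses second moments. Li, Tan and Chen (2013) choose mixture proportions in two stages to attain the best asymptotic variance. Kondapaneni et al.\ (2019) find variance-optimal weight functions. Borsos et al.\ (2019) prove that the second moment is exp-concave in $\alpha$ under boundedness conditions, and Demange-Chryst, Bachoc and Morio (2022) treat several integrands together.

Two recent papers are closest to ours. Henderson and Pasupathy (2026) prove joint convexity of the variance, with an entropy penalty, when the proposal ranges over all densities equivalent to $p$. Our positive results for independent draws from $q_\alpha$ use the mixture form only through Lemma~\ref{lem:one}, so they carry over to that class of proposals and to other control variates. Beh and Morio (2026) treat convex increasing functions of a covariance matrix. They also allow general losses, evaluated under the limiting Gaussian law. For one integral, that criterion depends on the proposal only through the variance.

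Our tools come from the study of independent sums. Removing the large summands and applying an exponential bound to the rest is the method of Hahn and Klass (1997), Hitczenko and Montgomery-Smith (2001) and Klass and Nowicki (2007). They obtain two-sided bounds for tails and quantiles. For power losses, the moment formula of Lata{\l}a (1997), with symmetrization and Lemma~\ref{lem:one}, gives another route to~\eqref{eq:max} with a different constant. What~\eqref{eq:Psi} adds is a two-sided approximation that is convex in the law of the summand, so that it can be integrated against any loss. Its lower bound adapts Wald's exponential martingale. Makarychev and Sviridenko (2014) compare independent and dependent nonnegative sums in convex order, using a Poisson multiplier. Variations of a moment with respect to the underlying law are used by Pinelis (2015) to obtain sharp Rosenthal bounds.

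\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:one}}\label{pf:one}

We have $\E\psi(Y_\theta)=\int q_\alpha\psi(g_\theta/q_\alpha)$. The perspective $z\psi(y/z)$ is jointly convex for $z>0$ (Boyd and Vandenberghe, 2004), and both $g_\theta$ and $q_\alpha$ are affine in $\theta$. This proves the first claim. Apply it to $\psi(u+\cdot)$, where $u$ is the sum of the other $n-1$ summands. It shows that changing the law of one summand to $\sum_k\lambda_kP_k$ cannot decrease the expectation. Making $n$ such changes proves the second claim. $\Box$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

For mean zero laws $P_0$ and $P_1$, write $P_\lambda=(1-\lambda)P_0+\lambda P_1$ and $\nu=P_1-P_0$. We first show that such segments arise in importance sampling.

\begin{lemma}\label{lem:realize}
Let $P_0$ and $P_1$ have mean zero and finite support, and let $0<\epsilon<1/6$. There is a problem with $J=5$, $q_1=p$ and bounded $f$, and an affine map $\lambda\mapsto\theta(\lambda)$ from $(3\epsilon,1-3\epsilon)$ into $\Theta$, such that $Y_{\theta(\lambda)}$ has law $P_\lambda$.
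\end{lemma}
\begin{proof}
Let $y_1,\dots,y_m$ be the support of $P_{1/2}$, and put $y(\bx)=y_i$ on $[i,i+1)$. Identify a measure on these points with the step function whose value on $[i,i+1)$ is the mass at $y_i$. Take
$$
f=ny,\quad p=q_1=P_{1/2},\quad q_2=P_0,\quad q_3=P_1,\quad q_4=p+\eta y\nu,\quad q_5=p-\eta y\nu.
$$
The last two are densities for small $\eta>0$, and $\mu=0$. Let $\alpha=(2\epsilon,1-\lambda-3\epsilon,\lambda-3\epsilon,2\epsilon,2\epsilon)$ and $\beta_4=-n(\lambda-1/2)/\eta$, with the other $\beta_j$ zero. Then $q_\alpha=P_\lambda$ and $g_\theta=yP_\lambda$.
\end{proof}

For finitely supported laws,
\begin{equation}\label{eq:second}
\frac{d^2}{d\lambda^2}\int\phi\,dP_\lambda^{*n}=n(n-1)\int\phi\,d\bigl(\nu*\nu*P_\lambda^{*(n-2)}\bigr).
\end{equation}

\emph{Sufficiency.} Assume~\eqref{eq:laplace}, and first let $P_0$ and $P_1$ have finite support. Since $\nu$ annihilates affine functions, $\pi(u)=\int(y-u)_+\nu(dy)$ has compact support, and $\int h\,d\nu=\int h''\pi$ for smooth $h$. Using this identity twice,
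$$
\iint\phi(z+x+y)\,\nu(dx)\nu(dy)=\int e^{sz}\Bigl(\int e^{su}\pi(u)\,du\Bigr)^2\rho(ds)\ge0
$$
for all $z$. So~\eqref{eq:second} is nonnegative, and
\begin{equation}\label{eq:law}
\int\phi\,dP_\lambda^{*n}\le(1-\lambda)\int\phi\,dP_0^{*n}+\lambda\int\phi\,dP_1^{*n}.
\end{equation}

For general mean zero $P_0$ and $P_1$, replace each variable by its conditional expectations along an increasing sequence of finite partitions that generates the Borel sets. By Jensen's inequality, this does not increase the right side of~\eqref{eq:law}. The approximating laws converge weakly, and the left side is weakly lower semicontinuous because $\phi$ is continuous and nonnegative. Thus~\eqref{eq:law} holds in general. With Lemma~\ref{lem:one}, it gives convexity of $R$.

\emph{Necessity.} Suppose that $R$ is convex in all the problems of Lemma~\ref{lem:realize}. Let $\nu$ be any finitely supported signed measure that annihilates affine functions. Choose a finitely supported mean zero law $P$ charging every atom of $\nu$. For small $\eta$, we can apply Lemma~\ref{lem:realize} and~\eqref{eq:second} to the laws $P\mp\eta\nu$ at $\lambda=1/2$. This gives $\int\phi\,d(\nu*\nu*P^{*(n-2)})\ge0$. Replacing $P$ by $(1-u)\delta_0+uP$ and letting $u\downarrow0$, we obtain
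\begin{equation}\label{eq:cpd}
\int\phi\,d(\nu*\nu)\ge0.
\end{equation}

Let $b_h$ be the density of a sum of four independent uniform variables on $[-h/2,h/2]$. Put $G_h=b_h*\phi^{(4)}$, with the derivative taken in the sense of distributions. Then $G_h$ is $h^{-4}$ times the fourth central difference of $\phi$, so it is continuous. The choice $\nu=h^{-2}(\delta_{-h}-2\delta_0+\delta_h)*\sum_ic_i\delta_{x_i}$ in~\eqref{eq:cpd} gives
$$
\sum_{i,j}c_ic_jG_h(x_i+x_j)\ge0
$$
for all finite sets of real $c_i$ and $x_i$. The Bernstein--Widder theorem (Widder, 1934; Akhiezer, 1965, Chapter 5) states that a continuous function on $\R$ with this property is the two-sided Laplace transform of a nonnegative measure. So $G_h(x)=\int e^{sx}\rho_h(ds)$.

Write $\hat b_h(s)=\int e^{su}b_h(u)\,du\ge1$. From $b_1*G_h=b_h*G_1$ and uniqueness of Laplace transforms, $\hat b_1\rho_h=\hat b_h\rho_1$. Set $\rho=\rho_1/\hat b_1$ and $G(x)=\int e^{sx}\rho(ds)$, which is finite and smooth. Then $b_h*\phi^{(4)}=b_h*G$ for every $h$. Letting $h\downarrow0$ gives $\phi^{(4)}=G$. $\Box$

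\subsection{Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor:sets}}\label{pf:all}

From here on, $X_m=Y_1+\dots+Y_m$. The main step is a converse to the exponential bound.

\begin{lemma}\label{lem:reverse}
Let $Y_1,\dots,Y_n$ be independent with mean zero and $\E(X_n)_+\le1$. Fix $s>0$, and put $M_i=\E\psi_s(Y_i)$ and $L=\sum_i\E(Y_i-4)_+$. Choose $a_i\in[1,M_i]$ with $\prod_ia_i=\min(e^{2s},\prod_iM_i)$. Then
$$
L+\kappa(s)\sum_{i=1}^n(M_i-a_i)\le4\,\E(X_n-1)_+.
$$
\end{lemma}
\begin{proof}
Such $a_i$ exist because $1\le M_i<\infty$, by Jensen's inequality and the linear growth of $\psi_s$. Let $\tau$ be the first $m\le n$ with $X_m>2$, or $\infty$ if there is none. Put $H=\{\tau\le n\}$. For $m\le n$, optional stopping gives
$$
2\Pr(\tau\le m)\le\E[X_\tau;\tau\le m]=\E[X_n;\tau\le m]\le1.
$$
Hence $\Pr(\tau>m)\ge1/2$ and $\E[X_m;\tau>m]=-\E[X_\tau;\tau\le m]\ge-1$, so that $\E[X_m\mid\tau>m]\ge-2$. By Jensen's inequality,
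\begin{equation}\label{eq:survive}
\E[G(X_m);\tau>m]\ge\tfrac12G(-2)
\end{equation}
for every nonnegative, nondecreasing, convex $G$. Taking $G(x)=\E(x+Y_m-2)_+$ at time $m-1$ yields
\begin{equation}\label{eq:jump}
\E[X_\tau-2;H]=\sum_{m=1}^n\E[(X_{m-1}+Y_m-2)_+;\tau>m-1]\ge\frac L2.
\end{equation}

Next we show that
\begin{equation}\label{eq:small}
\E[X_\tau;H]\ge\frac{\kappa(s)}2\sum_{m=1}^n(M_m-a_m).
\end{equation}
We may assume that $\prod_ia_i=e^{2s}$, since otherwise every $a_i$ equals $M_i$. Let $F(x)=e^{2s}\psi_s(x-2)$. Then $F(x)=e^{sx}$ for $x\le6$, and $F'\le se^{6s}$ everywhere. Because $(\log\psi_s)'\le s$, we also have $F(x+y)\ge e^{sx}\psi_s(y)$ whenever $x\le2$.

Put $V_m=F(X_m)/(a_1\cdots a_m)$, with $V_0=1$. On $\{\tau>m-1\}$,
$$
\E[V_m-V_{m-1}\mid Y_1,\dots,Y_{m-1}]\ge\frac{e^{sX_{m-1}}(M_m-a_m)}{a_1\cdots a_m}\ge e^{sX_{m-1}-2s}(M_m-a_m).
$$
Summing over $m$ and using~\eqref{eq:survive},
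$$
\E V_{\min(\tau,n)}-1\ge\tfrac12e^{-4s}\sum_{m=1}^n(M_m-a_m).
$$
Off $H$ we have $V_n\le1$. On $H$ we have $V_\tau-1\le F(X_\tau)-F(0)\le se^{6s}X_\tau$. The left side is therefore at most $se^{6s}\E[X_\tau;H]$, which proves~\eqref{eq:small}.

Now add~\eqref{eq:jump} and~\eqref{eq:small}, and use $\E[X_\tau-1;H]=\E[X_n-1;H]\le\E(X_n-1)_+$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $Y$ have mean zero, let $c>0$, and let $Y_1,\dots,Y_n$ be independent.

(a) If the laws of the $Y_i$ average to that of $Y$, then $\E(X_n-12c)_+\le\Psi_c(Y)$.

(b) If each $Y_i$ has the law of $Y$ and $\E(X_n)_+\le c$, then $\Psi_c(Y)\le4\E(X_n-c)_+$.
\end{lemma}
\begin{proof}
By scaling, take $c=1$. Write $M(s)=\E\psi_s(Y)$. Part (b) is Lemma~\ref{lem:reverse} with $a_i=\min(M(s),e^{2s/n})$, followed by a supremum over $s$.

For (a), let $X'=\sum_i\min(Y_i,4)$ and $T=\E(X'-12)_+$. Then $\E(X_n-12)_+\le n\E(Y-4)_++T$. It remains to show that $T\le Q$, where $Q$ is the second term of~\eqref{eq:Psi}. From $x_+\le e^{sx-1}/s$ and the inequality of arithmetic and geometric means,
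$$
T\le\frac{e^{-12s-1}}s\prod_i\E\psi_s(Y_i)\le\frac{e^{-12s-1}}sM(s)^n.
$$
If $M(s)^n\le e^{2s+1}$, this gives $T\le\kappa(s)$. Otherwise $n(M(s)-e^{2s/n})\ge n(e^{1/n}-1)\ge1$, and so $Q\ge\kappa(s)$. Thus no $s$ has $Q<\kappa(s)<T$. Since $\kappa$ takes every positive value, $T\le Q$.
\end{proof}

We now prove the theorem. By Lemma~\ref{lem:one}, each expectation in $\Psi_c(\pm Y_\theta)$ is convex in $\theta$. Positive parts, suprema and nonnegative integrals preserve convexity, so $B(\cdot,t)$ is convex.

For $0<u\le C$ and $c\ge0$, the identity $(c\vee t)-c=(t-c)_+$ gives
\begin{equation}\label{eq:split}
\Bigl(\frac xC-c\Bigr)_+\le\frac1C\bigl(x-u(c\vee t)\bigr)_++\frac uC(t-c)_+.
\end{equation}
Put $u=12$, $C=16$ and $x=\pm W_\theta$. Take expectations, apply Lemma~\ref{lem:sandwich}(a), and integrate against $\xi_\pm$. By~\eqref{eq:rep}, the sum over both signs is~\eqref{eq:upper}. Under stratification the laws of the summands average to that of $Y_\theta$, so the same proof applies.

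If $t\ge t_\theta$, then Lemma~\ref{lem:sandwich}(b) gives $\Psi_{c\vee t}(\pm Y_\theta)\le4\E(\pm W_\theta-c)_+$, and integration gives~\eqref{eq:lower}. Letting $t\downarrow t_\theta$ and using~\eqref{eq:Phi} shows that $\inf_tB(\theta,t)\le R(\theta)$.

For the corollary, suppose that $R(\theta)\le r=\Phi(t)$. On $[0,\infty)$, the function $\Phi$ is strictly increasing where it is positive, so~\eqref{eq:Phi} implies $t_\theta\le t$. Then~\eqref{eq:lower} puts $\theta$ in $K_r$. The other inclusion is~\eqref{eq:upper}. If $\max_kR(\theta_k)$ is finite, letting $r$ decrease to it gives~\eqref{eq:max}. $\Box$

\subsection{Proof of Theorem~\ref{thm:jensen}}\label{pf:jensen}

The loss is a nonnegative integral of the functions $(x^2-c^2)_+$ over $c\ge0$, so we may take $\phi$ to be one of them. The case $c=0$ follows from convexity of the variance. Let $c>0$, and write $W_k=W_{\theta_k}$ and $I=\{k\mid\E|W_k|\le2c\}$.

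Generate $n$ independent summands, each by picking $k$ with probability $\lambda_k$ and then drawing from the law $P_k$ of $Y_{\theta_k}$. Let $X'$ be the sum of those with $k\in I$, and $X''$ the sum of the rest. By Lemma~\ref{lem:one} and convexity of $\phi$,
\begin{equation}\label{eq:two}
R_{16}\Bigl(\sum_k\lambda_k\theta_k\Bigr)\le\E\phi\Bigl(\frac{X'+X''}{16}\Bigr)\le\frac34\E\phi\Bigl(\frac{X'}{12}\Bigr)+\frac1{64}\E[(X'')^2].
\end{equation}

The variable $X'$ is a sum of $n$ independent draws from $\sum_{k\in I}\lambda_kP_k+\sum_{k\notin I}\lambda_k\delta_0$. Now $\Psi_u(Y)$ is a convex function of the law of $Y$, and it vanishes at $\delta_0$. The two parts of Lemma~\ref{lem:sandwich}, applied with both signs, give
$$
\E(|X'|/12-u)_+\le\frac13\sum_{k\in I}\lambda_k\E(|W_k|-u)_+\quad\text{for }u\ge c.
$$
Since $\phi(x)=2c(|x|-c)_++2\int_c^\infty(|x|-u)_+\,du$, it follows that $\E\phi(X'/12)\le\frac13\sum_{k\in I}\lambda_kR(\theta_k)$.

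For $k\notin I$ we have $\E W_k^2>4c^2$, and so $R(\theta_k)\ge\E W_k^2-c^2\ge\frac34\E W_k^2$. Hence
$$
\E[(X'')^2]=\sum_{k\notin I}\lambda_k\E W_k^2\le\frac43\sum_{k\notin I}\lambda_kR(\theta_k).
$$
Substituting both bounds in~\eqref{eq:two} completes the proof. $\Box$

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

It is enough to find strict violations along a segment $P_\lambda$ of finitely supported mean zero laws. By continuity they persist when the endpoints move slightly inward, and then Lemma~\ref{lem:realize} applies.

Given $C<2$, choose $n$ with $C<2-1/n$, and let $\phi(x)=(x^2-1)_+$. Let $P_0$ be uniform on $\pm1/n$, and let $P_1=(1-\eta)\delta_0+\eta(\delta_{-1}+\delta_1)/2$. Their risks are $0$ and $O(\eta^2)$ as $\eta\to0$. But $P_{1/2}^{*n}$ has mass at least $4^{-n}\eta$ at $2-1/n$. So $R_C$ at the midpoint is at least a positive multiple of $\eta$, and both inequalities fail.

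For the second claim, let $P_0=\delta_0$ and let $P_1$ be uniform on $\pm n^{-1/2}$. The second moments of $P_\lambda^{*n}$ are bounded, so the central limit theorem gives $\int|x|^\gamma dP_\lambda^{*n}\to\lambda^{\gamma/2}\E|Z|^\gamma$ for standard normal $Z$. For any $C$, we have $C^{-\gamma}\lambda^{\gamma/2}>\lambda$ when $\lambda>0$ is small. $\Box$

\subsection{Proof of Theorem~\ref{thm:mis}}\label{pf:mis}

By H\"older's inequality, the expression defining $\Lambda_{j,s}$ is jointly convex in $(y,v)$, so $\Lambda_{j,s}$ is convex. For mean zero $y$ it is nonnegative by Jensen's inequality, and the choice $v=y_+$ shows that it is finite. Also $\Lambda_{j,s}(0)=0$. Its perspective is therefore jointly convex, and nonincreasing in $n_j$. Both properties pass to $\check B$.

Let $W=\check\mu_\zeta-\mu$. We claim that
\begin{equation}\label{eq:missand}
\E(W-14c)_+\le\check\Psi_c^+,\quad\text{and}\quad
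\check\Psi_c^+\le16\,\E(W-c)_+\ \text{ if }\E W_+\le c.
\end{equation}
By scaling, take $c=1$. Put $y_j=\bar u_j/n_j$ and $\Gamma(s)=\sum_jn_j\Lambda_{j,s}(y_j)$. Then $W$ is the sum of the independent mean zero variables $y_j(\bx_{ij})$.

Suppose that $\Gamma(s)<4s+1$. There are then $v_j\ge0$ with $\ell+(s+1/\kappa(s))V<4s+1$, where
$$
\ell=\sum_jn_j\log\int e^{s(y_j-v_j)}q_j\quad\text{and}\quad V=\sum_jn_j\int v_jq_j.
$$
Jensen's inequality gives $\ell\ge-sV$, so $V\le(4s+1)\kappa(s)$. Also $\ell\le4s+1$. Splitting each $y_j$ into $v_j$ and $y_j-v_j$,
$$
\E(W-14)_+\le V+e^{\ell-14s-1}/s\le(4s+2)\kappa(s).
$$
If instead $\Gamma(s)\ge4s+1$, then $\check\Psi_1^+\ge(4s+2)\kappa(s)$. Since $(4s+2)\kappa(s)$ takes every positive value, the first part of~\eqref{eq:missand} follows.

For the second part take $v_j=(y_j-4)_+$, and use the notation of Lemma~\ref{lem:reverse} for the summands of $W$. We have $s\kappa(s)\le1$ and $\sum_i\log M_i-2s\le\sum_i\log(M_i/a_i)\le\sum_i(M_i-a_i)$. Therefore
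$$
\kappa(s)(\Gamma(s)-2s)\le2L+\kappa(s)\sum_i(M_i-a_i)\le8\,\E(W-1)_+.
$$

This proves~\eqref{eq:missand}, and the same bounds hold for $-W$ and $\check\Psi_c^-$. Integrating~\eqref{eq:split} with $u=14$ and $C=30$ gives $\E\phi(W/30)\le\check B(\zeta,t)$. For $t\ge\E W_+$ we get $\check B(\zeta,t)\le\frac7{15}\Phi(t)+\frac8{15}\E\phi(W)$. Finally let $t\downarrow\E W_+$, and use $\Phi(\E W_+)\le\E\phi(W)$ as in~\eqref{eq:Phi}. $\Box$

\subsection{Proof of Theorem~\ref{thm:eps}}\label{pf:eps}

We compare two parameters by Lindeberg's device of exchanging one summand at a time, and show that finitely many test functions control every exchange.

Constants denoted by $A$ may change from line to line. They depend only on $\phi$, $r$, $\epsilon$ and any letter in their subscript. For convex $h$ with right derivative $h'$, let $d_h(x,y)=h(x+y)-h(x)-yh'(x)\ge0$. Convexity and doubling give $\phi(x+y)\le D(1+\phi(x)+\phi(y))$. Since also $|\phi'(x)|\le\phi(x-1)+\phi(x+1)$,
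\begin{equation}\label{eq:local}
\phi(x+y)+|\phi'(x+y)|\le A_b(1+\phi(x))\quad\text{for }|y|\le b.
\end{equation}
For $\theta\in K_r$, Corollary~\ref{cor:sets} and doubling give $R(\theta)\le A$. Then~\eqref{eq:Phi} gives $\E|W_\theta|\le A$. By Jensen's inequality, the partial sums $X_m$ of $W_\theta$ obey the same two bounds.

\emph{A moment bound.} Let $w(y)=y^2$ for $|y|\le1$, and $w(y)=|y|+\phi(y)$ otherwise. We claim that
\begin{equation}\label{eq:w}
n\,\E w(Y_\theta)\le A_1\quad\text{for }\theta\in K_r.
\end{equation}
By Markov's inequality, there is a constant $b$ with $\Pr(|X_m|\le b)\ge1/2$ for all $m$. Let $h(x)=\sqrt{1+x^2}-1$, and take $|x|\le b$. Because $h''$ has a positive lower bound on $[-b-1,b+1]$, we have $\min(y^2,|y|)\le A\,d_h(x,y)$. For $|y|>1$, inequality~\eqref{eq:local} gives $\phi(y)\le A(1+\phi(x+y))\le A(|y|+d_\phi(x,y))$. Thus $w(y)\le A\,d_{h+\phi}(x,y)$. The terms $Y_m(h+\phi)'(X_{m-1})$ are integrable by~\eqref{eq:local} and have mean zero, so
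$$
\E(h+\phi)(W_\theta)=\sum_{m=1}^n\E\,d_{h+\phi}(X_{m-1},Y_m)\ge\frac n{2A}\E w(Y_\theta).
$$
The left side is bounded, which proves~\eqref{eq:w}.

\emph{The test functions.} Let $\chi(x)=\E\phi(x+Z)$, where $Z$ has a smooth even density supported in $[-\delta,\delta]$, with $\delta\le1$. By Jensen's inequality and~\eqref{eq:local}, $0\le\chi-\phi\le\delta A(1+\phi)$, where this $A$ depends only on $\phi$. Fix $\delta$ so that $\delta A(1+r)\le\epsilon/2$. The bound in~\eqref{eq:local} then also holds for $\chi$ and its first three derivatives, with a new $A_b$.

Let $\mathcal U$ be the class of all mean zero variables $U$ with $\E\phi(U)\le A_0$. We take $A_0$ large enough that $\mathcal U$ contains any partial sum of $W_\theta$ plus any partial sum of $W_{\theta'}$, for $\theta,\theta'\in K_r$. The class does not depend on $n$ or on the problem. For $U\in\mathcal U$, the function $G_U(y)=\E\,d_\chi(U,y)$ is nonnegative and convex. We show that these functions form a totally bounded set in the norm $\|G\|=\sup_{y\ne0}|G(y)|/w(y)$.

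On any interval $[-b,b]$ with $b\ge1$, the functions
$$
G_U(y)/y^2=\int_0^1(1-v)\,\E\chi''(U+vy)\,dv
$$
are uniformly bounded and uniformly Lipschitz, and $y^2\le b\,w(y)$. The Arzel\`a--Ascoli theorem gives finite nets there.

For large $|y|$, let $U'=U+Z$ with $Z$ independent of $U$, and let $0<u<1/2$. Jensen's inequality, convexity and doubling give
$$
\phi(y)\le\E\chi(U+y)\le(1-2u)\phi(y)+u\phi(2y)+u\E\phi(U'/u)\le(1+uD)\phi(y)+A_u.
$$
Since $u$ is arbitrary, $G_U(y)=\phi(y)-y\,\E\chi'(U)+o(w(y))$ as $|y|\to\infty$, uniformly over $\mathcal U$. The numbers $\E\chi'(U)$ lie in a bounded interval, and $|y|\le w(y)$ for $|y|>1$. So for any tolerance we can choose $b$ to get a finite net outside $[-b,b]$ as well. Total boundedness follows.

\emph{The convex pieces.} Put $\eta=\epsilon/(2+4A_1)$, and choose an $\eta$-net $G_1,\dots,G_{N_0}$ from among the $G_U$. If $R(\theta')\le r$, then $\theta'\in K_r$. For such $\theta'$, round each $n\E G_\ell(Y_{\theta'})$ up to a multiple $a_\ell$ of $\eta$, and set
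$$
K(a)=\{\theta\in K_r\mid n\E G_\ell(Y_\theta)\le a_\ell,\ \ell=1,\dots,N_0\}.
$$
This set contains $\theta'$ and is convex by Lemma~\ref{lem:one}. By~\eqref{eq:w}, $0\le a_\ell\le A_1\|G_\ell\|+\eta$. The number of possible vectors $a$ is therefore at most some $N(\phi,r,\epsilon)$.

Finally take $\theta\in K(a)$. Let $U_m\in\mathcal U$ be a sum of $m-1$ copies of $Y_\theta$ and $n-m$ copies of $Y_{\theta'}$, all independent. Both variables have mean zero, so
$$
\E\chi(W_\theta)-\E\chi(W_{\theta'})=\sum_{m=1}^n\bigl(\E G_{U_m}(Y_\theta)-\E G_{U_m}(Y_{\theta'})\bigr).
$$
Replacing $G_{U_m}$ by its nearest $G_\ell$ changes a term by at most $2\eta A_1/n$, and the resulting term is at most $\eta/n$. The sum is thus at most $\epsilon/2$, and
$$
R(\theta)\le\E\chi(W_\theta)\le\E\chi(W_{\theta'})+\epsilon/2\le r+\epsilon.\quad\Box
$$

\end{document}
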